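\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\oPhi}{\overline{\Phi}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\hzn}{hzn}
\DeclareMathOperator{\prox}{prox}

\title{\bfseries A short proof of primal-dual convergence for the
augmented Lagrangian method with elastic safeguarding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the convergence theorem of De~Marchi, Hoheisel,
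and Mehlitz for the elastically safeguarded augmented Lagrangian method in fully
convex composite optimization. One inequality, obtained by testing the
subproblem along a line segment, replaces the dual problem, the minimax theorem,
and the proximal point algorithm. The proof works under a weaker summability
condition on the errors. It also applies when no multiplier exists, and shows
that the residuals still tend to zero, which had been left open. Convergence of
the dual sequence requires a property of the safeguarding set that the original
proof uses without stating it. We make this property explicit and show by
examples that it cannot be omitted.

\medskip\noindent
\textbf{Keywords.} Augmented Lagrangian method, elastic safeguarding,
convex composite optimization, quasi-Fej\'er monotonicity.

\smallskip\noindent
\textbf{MSC.} 49M37, 65K05, 90C25, 90C46.
\end{abstract}

\section{Introduction}\label{sec:intro}

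The subject of this note is the composite problem
\begin{equation}\label{eq:P}\tag{P}
  \operatorname*{minimize}_{x}\quad \Phi(x):=f(x)+g(c(x)),
\end{equation}
in which $f\colon\R^n\to\R$ and $c\colon\R^n\to\R^m$ are smooth, whereas the
convex function $g\colon\R^m\to\R\cup\{+\infty\}$ need not be. We work in the
fully convex setting of De~Marchi, Hoheisel, and Mehlitz \cite{DHM}, which is
recalled in Assumption~\ref{ass}.

Since the work of Rockafellar \cite{Roc76}, the augmented Lagrangian method
(ALM) for convex problems has usually been analyzed as a proximal point
algorithm (PPA) for the dual problem. Safeguarded ALMs confine the multiplier
estimates to a fixed compact set \cite{ABMS}. This helps on nonconvex problems
\cite{KS}, but the set may contain no multiplier. The remedy proposed in
\cite{DHM} is an \emph{elastic} safeguard, which is dilated whenever the penalty
parameter is reduced. The main result, \cite[Thm~6.2]{DHM}, says that if
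\eqref{eq:P} has a stationary minimizer, then the dual iterates converge to a
multiplier and all primal accumulation points are minimizers. Birgin, De~Marchi,
and Mehlitz \cite{BDM} have since adapted the scheme to nonconvex programs.

For the convex theorem, we know of no proof besides the original one. That proof
develops a duality theory for \eqref{eq:P} and uses a minimax theorem to place
each dual iterate near an exact proximal point of the dual function. It
concludes by closedness of the subdifferential graph and an Opial-type lemma.

Arguments that avoid the PPA are known for other ALMs. Closest to ours is the
one-step estimate of Xu \cite[Thm~3]{Xu}, used there for ergodic rates. Our
inequality \eqref{eq:fejer} is its counterpart for \eqref{eq:P}; see also
\cite{LLM} for linear constraints. Eckstein and Silva \cite{ES} run a Fej\'er
argument in the perturbation framework for a relative error criterion.
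Dolgopolik \cite[Lem.~2]{Dol} deduces convergence of objective values from
vanishing residuals and lower semicontinuity of the value function, as we do in
Theorem~\ref{thm:irregular}. The convergence principle at the end of our main
proof is the standard one for quasi-Fej\'er sequences \cite{Com}.

\paragraph*{Contributions}
First, we \emph{derive the theorem from a single inequality},
Lemma~\ref{lem:step}, which has a free parameter $t$. The choice $t=1$ controls
the residuals and the distance to a multiplier. A choice of $t$ proportional to
the penalty parameter identifies the dual accumulation points. No dual function,
conjugate, or exact proximal point enters, and the proof of the main theorem
cites no outside result. With penalty parameters $\mu_k$ and subproblem errors
$\varepsilon_k$, it needs only $\sum_k\varepsilon_k/\mu_k<\infty$, whereas
\cite{DHM} assumes $\sum_k\sqrt{\varepsilon_k/\mu_k}<\infty$.

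Second, we \emph{correct the statement}. As printed, \cite[Thm~6.2]{DHM} admits
any nonempty, convex, compact safeguarding set, and in that generality the dual
sequence can diverge. The proof in \cite{DHM} takes for granted that the dilated
sets eventually contain each multiplier. We prove dual convergence under exactly
this condition, called \eqref{eq:S} below, and every other assertion of the
theorem without it.

Third, the same argument \emph{covers the irregular case} \cite[Thm~6.3]{DHM},
where no multiplier exists. It shows that the whole sequence of residuals tends
to zero, which answers the question raised after that theorem.

\paragraph*{Roadmap}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:convex} describes
the multipliers of \eqref{eq:P}. The method and its analysis are in
Section~\ref{sec:elastic}. Section~\ref{sec:examples} gives the counterexamples,
and Section~\ref{sec:final} closes with some comments.

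\section{Notation and preliminaries}\label{sec:prelim}

Norms and inner products are Euclidean, and $\to_K$ denotes convergence along an
infinite index set $K$. We write $\Pi_C$ for the projection onto a nonempty,
closed, convex set $C$, and recall that
$\norm{\Pi_C(w)-y}\le\norm{w-y}$ for $y\in C$. For a proper, lower
semicontinuous (lsc), convex function $g$, the subdifferential is $\partial g$,
the minimizer of $g+\frac1{2\mu}\norm{\cdot-w}^2$ is $\prox_{\mu g}(w)$, and
\[
  \hzn g:=\{v\in\R^m \mid g(z+v)\le g(z)\text{ for all }z\in\R^m\}.
\]

The perturbed objective and the value function of \eqref{eq:P} are
\[
  \oPhi(u,x):=f(x)+g(c(x)-u),\qquad \VV(u):=\inf_x\oPhi(u,x).
\]
For $\mu>0$, the augmented Lagrangian is
\begin{equation}\label{eq:AL}
  \LL_\mu(x,y):=\min_u\Bigl\{\oPhi(u,x)+\ip{y}{u}+\frac1{2\mu}\norm{u}^2\Bigr\}.
\end{equation}
This is the function used in \cite{DHM}, written in the variable $u=c(x)-z$.
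Completing the square shows that the minimum is attained at
$u=c(x)-\prox_{\mu g}(c(x)+\mu y)$.

A vector $y$ is a \emph{multiplier} at a point $x$ with $\Phi(x)<\infty$ if
\[
  y\in\partial g(c(x))\qquad\text{and}\qquad\nabla f(x)+c'(x)^\top y=0,
\]
and $x$ is \emph{stationary} if such a vector exists.

\section{Fully convex composite optimization}\label{sec:convex}

We adopt the hypotheses of \cite[Assumption~3.1]{DHM}.

\begin{assumption}\label{ass}
The functions $f$ and $c$ are continuously differentiable, $f$ is convex, and
$g$ is proper, lsc, and convex. For all $x,x'\in\R^n$ and $\lambda\in[0,1]$,
\begin{equation}\label{eq:cconvex}
  c(\lambda x+(1-\lambda)x')-\lambda c(x)-(1-\lambda)c(x')\in\hzn g.
\end{equation}
Problem \eqref{eq:P} has a minimizer, and its minimal value $\Phi^\star$ is
finite.
\end{assumption}

The next lemma is classical in nature, cf.\ \cite[\S\S28--29]{Roc70}. We include
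its proof.

\begin{lemma}\label{lem:mult}
Under Assumption~\ref{ass}, the function $\oPhi$ is convex. Moreover, $y$ is a
multiplier at a minimizer $x^\star$ of \eqref{eq:P} if and only if
\begin{equation}\label{eq:mult}
  \Phi^\star\le\oPhi(u,x)+\ip{y}{u}\qquad\text{for all }(u,x).
\end{equation}
\end{lemma}

\begin{proof}
At a convex combination of $(u,x)$ and $(u',x')$, the argument of $g$ in $\oPhi$
is the same combination of $c(x)-u$ and $c(x')-u'$, plus the vector in
\eqref{eq:cconvex}. Adding that vector does not increase $g$, so $\oPhi$ is
convex.

With $z=c(x)-u$, the right-hand side of \eqref{eq:mult} becomes
\[
  \bigl[f(x)+\ip{y}{c(x)}\bigr]+\bigl[g(z)-\ip{y}{z}\bigr],
\]
which equals $\Phi^\star$ at $x=x^\star$, $z=c(x^\star)$. Thus \eqref{eq:mult}
says that $x^\star$ minimizes the first bracket and $c(x^\star)$ minimizes the
second. The latter means $y\in\partial g(c(x^\star))$, and it implies
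\begin{equation}\label{eq:polar}
  \ip{y}{v}\le g(c(x^\star)+v)-g(c(x^\star))\le0\qquad\text{for all }v\in\hzn g.
\end{equation}
By \eqref{eq:cconvex}, the first bracket is then convex. So it is minimal at
$x^\star$ exactly when its gradient vanishes there.
\end{proof}

Since \eqref{eq:mult} does not involve $x^\star$, all minimizers have the same,
possibly empty, set of multipliers. We denote it by $Y^\star$.

\section{ALM with elastic safeguarding}\label{sec:elastic}

The following method is \cite[Alg.~6.1]{DHM}.

\begin{algorithm}\label{alg}
Choose $y^0\in\R^m$, $\mu_0>0$, a nonempty, convex, compact set
$Y\subseteq\R^m$, and parameters $\theta,\eta\in(0,1)$ and
$\beta\in(\eta^2,\eta)$. Put $\rho_0:=1$. For $k=0,1,2,\dots$:
\begin{enumerate}
\item Put $\hat y^k:=\Pi_{\rho_kY}(y^k)$.
\item For some $\varepsilon_k\ge0$, find $x^k$ with
  $\LL_{\mu_k}(x^k,\hat y^k)\le\inf\LL_{\mu_k}(\cdot,\hat y^k)+\varepsilon_k$.
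\item Put $z^k:=\prox_{\mu_kg}(c(x^k)+\mu_k\hat y^k)$, $r^k:=c(x^k)-z^k$, and
  $y^{k+1}:=\hat y^k+r^k/\mu_k$.
\item If $k=0$ or $\norm{r^k}\le\theta\norm{r^{k-1}}$, put
  $(\mu_{k+1},\rho_{k+1}):=(\mu_k,\rho_k)$. Otherwise, put
  $(\mu_{k+1},\rho_{k+1}):=(\beta\mu_k,\eta\rho_k/\beta)$.
\end{enumerate}
\end{algorithm}

We abbreviate $F_k:=f(x^k)+g(z^k)=\oPhi(r^k,x^k)$, which is finite. Each failure
of the last test multiplies $\mu_k\rho_k^2$ by $\eta^2/\beta<1$. Hence every run
is of one of two kinds.
\begin{itemize}
\item[(A)] The test fails finitely often. Then $\mu_k$ and $\rho_k$ are
  eventually constant, $\{\hat y^k\}$ is bounded, and $r^k\to0$.
\item[(B)] The test fails infinitely often. Then $\mu_k\to0$,
  $\rho_k\to\infty$, and $\sqrt{\mu_k}\,\hat y^k\to0$.
\end{itemize}

Call a multiplier \emph{covered} if it lies in $\rho_kY$ for all large $k$. The
proof of \cite[Thm~6.2]{DHM} relies on the following property:
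\begin{equation}\label{eq:S}\tag{S}
  \text{if }\rho_k\to\infty,\text{ then every }y\in Y^\star\text{ is covered.}
\end{equation}
It holds whenever $0$ is an interior point of $Y$. By \eqref{eq:polar}, it also
holds for the choice recommended in \cite[Rem.~5.1]{DHM}, the intersection of
the polar cone of $\hzn g$ with a ball around the origin.

\subsection{Convergence analysis}

All we need to know about the subproblems is contained in one estimate. Its
proof is the usual passage from minimality to a variational inequality, stopped
before the step length is sent to zero.

\begin{lemma}\label{lem:step}
Under Assumption~\ref{ass}, the iterates of Algorithm~\ref{alg} satisfy, for all
$(u,x)$ and $t\in(0,1]$,
\begin{equation}\label{eq:step}
  F_k+\ip{y^{k+1}}{r^k}\le\oPhi(u,x)+\ip{y^{k+1}}{u}
  +\frac{t}{2\mu_k}\norm{u-r^k}^2+\frac{\varepsilon_k}{t}.
\end{equation}
\end{lemma}

\begin{proof}
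Let $q:=\ip{\hat y^k}{\cdot}+\frac1{2\mu_k}\norm{\cdot}^2$, so that
$\nabla q(r^k)=y^{k+1}$. By \eqref{eq:AL}, the pair $(r^k,x^k)$ minimizes
$(u,x)\mapsto\oPhi(u,x)+q(u)$ up to $\varepsilon_k$. Compare it with
$(1-t)(r^k,x^k)+t(u,x)$. Convexity of $\oPhi$ and expansion of $q$ around $r^k$
give
\[
  F_k\le(1-t)F_k+t\,\oPhi(u,x)+t\ip{y^{k+1}}{u-r^k}
  +\frac{t^2}{2\mu_k}\norm{u-r^k}^2+\varepsilon_k.
\]
Now rearrange and divide by $t$.
\end{proof}

We begin with the regular case.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let \eqref{eq:P} have a stationary minimizer.
For a run of Algorithm~\ref{alg} with $\sum_k\varepsilon_k/\mu_k<\infty$, the
following are true.
\begin{enumerate}
\item[(i)] We have $c(x^k)-z^k\to0$ and $f(x^k)+g(z^k)\to\Phi^\star$. If
  $x^k\to_K\bar x$, then $z^k\to_Kc(\bar x)$, and $\bar x$ is a minimizer of
  \eqref{eq:P}.
\item[(ii)] Every accumulation point of $\{y^k\}$ lies in $Y^\star$.
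\item[(iii)] If \eqref{eq:S} holds, then $\{y^k\}$ converges to a point of
  $Y^\star$.
\end{enumerate}
\end{theorem}

\begin{proof}
Note that $\varepsilon_k\to0$, since $\mu_k\le\mu_0$. Let $x^\star$ be a
minimizer and $y\in Y^\star$. Inequality \eqref{eq:step} with $t=1$ and
$(u,x)=(0,x^\star)$, followed by \eqref{eq:mult} at $(r^k,x^k)$, gives
\begin{equation}\label{eq:sandwich}
  F_k+\ip{\hat y^k}{r^k}+\frac1{2\mu_k}\norm{r^k}^2-\varepsilon_k
  \;\le\;\Phi^\star\;\le\;F_k+\ip{y}{r^k}.
\end{equation}
Compare the outer terms, cancel $F_k$, and insert
$r^k=\mu_k(y^{k+1}-\hat y^k)$. The result is
\begin{equation}\label{eq:fejer}
  \norm{y^{k+1}-y}^2\le\norm{\hat y^k-y}^2+2\varepsilon_k/\mu_k.
\end{equation}

(i) We claim that
\begin{equation}\label{eq:res}
  r^k\to0\qquad\text{and}\qquad\ip{\hat y^k}{r^k}\to0.
\end{equation}
In case (A), this is immediate. In case (B), multiplying \eqref{eq:fejer} by
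$\mu_k$ shows that $\sqrt{\mu_k}\,y^{k+1}$ stays bounded. Hence so does
$r^k/\sqrt{\mu_k}=\sqrt{\mu_k}\,(y^{k+1}-\hat y^k)$, and \eqref{eq:res} follows
from $\mu_k\to0$ and $\sqrt{\mu_k}\,\hat y^k\to0$.

Now \eqref{eq:sandwich} yields $F_k\to\Phi^\star$. If $x^k\to_K\bar x$, then
$z^k=c(x^k)-r^k\to_Kc(\bar x)$, and lower semicontinuity of $g$ gives
$\Phi(\bar x)\le\lim F_k=\Phi^\star$.

(ii) Let $y^{k+1}\to_K\tilde y$. Fix $(u,x)$ and $s\in(0,1/\mu_0]$, and take
$t=s\mu_k$ in \eqref{eq:step}. By (i) and $\varepsilon_k/\mu_k\to0$, the limit
along $K$ is
\[
  \Phi^\star\le\oPhi(u,x)+\ip{\tilde y}{u}+\frac s2\norm{u}^2.
\]
Letting $s\downarrow0$ gives \eqref{eq:mult} for $\tilde y$, so
$\tilde y\in Y^\star$.

(iii) If $y\in Y^\star$ is covered, then $\norm{\hat y^k-y}\le\norm{y^k-y}$ for
all large $k$. For such $k$, summing \eqref{eq:fejer} gives
\begin{equation}\label{eq:tail}
  \sup_{\ell\ge k}\norm{y^\ell-y}^2
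  \le\norm{y^k-y}^2+2\sum_{j\ge k}\varepsilon_j/\mu_j.
\end{equation}
If $y$ is also an accumulation point of $\{y^k\}$, the right-hand side can be
made arbitrarily small, and $y^k\to y$. By (ii), it therefore suffices to find
an accumulation point that lies in $\rho_kY$ for all large $k$.

$\triangleright$ In case (A), the compact set $\rho_kY$ is eventually constant,
so it contains an accumulation point of $\{\hat y^k\}$. This is an accumulation
point of $\{y^k\}$, because $y^{k+1}-\hat y^k=r^k/\mu_k\to0$.

$\triangleright$ In case (B), every multiplier is covered by \eqref{eq:S}. Hence
$\{y^k\}$ is bounded by \eqref{eq:tail}, and any of its accumulation points will
do by (ii).
\end{proof}

\begin{remark}
As observed in \cite{DHM}, the restriction $\eta^2<\beta$ can be dropped in the
regular case. Our proof shows this too, given \eqref{eq:S}. The restriction was
used only to get $\sqrt{\mu_k}\,\hat y^k\to0$ in case (B). But \eqref{eq:tail}
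depends on \eqref{eq:fejer} alone, and in that case it bounds $\{y^k\}$ and
therefore $\{\hat y^k\}$.
\end{remark}

The irregular case requires only a substitute for the second inequality in
\eqref{eq:sandwich}.

\begin{theorem}\label{thm:irregular}
Let Assumption~\ref{ass} hold, let no minimizer of \eqref{eq:P} be stationary,
and let $\VV$ be proper and lsc. For a run of Algorithm~\ref{alg} with
$\varepsilon_k/\mu_k\to0$, all assertions of Theorem~\ref{thm:main}\,(i) hold,
and $\norm{y^k}\to\infty$.
\end{theorem}

\begin{proof}
The function $\VV$ is convex because $\oPhi$ is, and every proper convex
function on $\R^m$ has an affine minorant \cite[Cor.~12.1.2]{Roc70}. So there
are $y\in\R^m$ and $b\in\R$ with
\[
  \Phi^\star-b\le\VV(r^k)+\ip{y}{r^k}\le F_k+\ip{y}{r^k}\qquad\text{for all }k.
\]
The first inequality in \eqref{eq:sandwich} is still valid. Hence
\eqref{eq:fejer} holds for this $y$, with $\varepsilon_k+b$ in place of
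$\varepsilon_k$. In case (B), this again bounds $\sqrt{\mu_k}\,y^{k+1}$, so
\eqref{eq:res} follows as before. Consequently,
\[
  \Phi^\star=\VV(0)\le\liminf_k\VV(r^k)\le\liminf_kF_k
  \le\limsup_kF_k\le\Phi^\star.
\]
The rest of the proof of (i) and the proof of (ii) apply unchanged. As
$Y^\star$ is empty, $\{y^k\}$ has no accumulation point.
\end{proof}

\section{Illustrative examples}\label{sec:examples}

The two examples below satisfy all stated hypotheses of \cite[Thm~6.2]{DHM}, yet
their dual sequences do not converge. Both have $n=1$, $m=2$, and
$\varepsilon_k=0$. The remaining parameters of the algorithm are arbitrary.

\begin{example}
Let $f(x):=x$ and $c(x):=(x,0)$, and let $g$ be the indicator function of the
origin. The minimizer $0$ is stationary, with $Y^\star=\{-1\}\times\R$. Take
$Y:=\{(0,1)\}$. Then $\hat y^k=(0,\rho_k)$ and
$\LL_{\mu_k}(x,\hat y^k)=x+x^2/(2\mu_k)$, so
\[
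  x^k=-\mu_k,\qquad r^k=(-\mu_k,0),\qquad y^{k+1}=(-1,\rho_k).
\]
Since $\norm{r^k}=\mu_k$, case (A) is impossible. Hence $\rho_k\to\infty$, and
$\{y^k\}$ is unbounded.
\end{example}

Requiring $0\in Y$ does not repair the statement.

\begin{example}
Let $f:=0$ and $c:=0$, and let $g$ be the support function of
$C:=\{y\in\R^2\mid y_2\ge1+e^{-y_1}\}$. Every point is a stationary minimizer,
and $Y^\star=\partial g(0)=C$. Take $Y:=[0,1]\times\{0\}$. Moreau's
decomposition gives $z^k=\mu_k(\hat y^k-\Pi_C(\hat y^k))$, so
$y^{k+1}=\Pi_C(\hat y^k)$. Thus $\norm{r^k}\ge\mu_k$, which excludes case (A).

Suppose that $y^k\to y$. Since $\rho_k\to\infty$, we get
$\hat y^k\to p:=(\max\{y_1,0\},0)$ and $y=\Pi_C(p)$. As $p\notin C$, the vector
$y-p$ is a positive multiple of the inner normal $(e^{-y_1},1)$. This gives
$y_1>\max\{y_1,0\}$, a contradiction.
\end{example}

\section{Final remarks and open questions}\label{sec:final}

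Lemma~\ref{lem:step} does not depend on how $\hat y^k$ and $\mu_k$ are chosen.
It therefore also yields the convergence theorem for the classical ALM
\cite[Thm~4.2]{DHM}, where $\hat y^k=y^k$ and $\{\mu_k\}$ is nonincreasing.
Indeed, taking $t=\frac12$ instead of $t=1$ in the derivation of
\eqref{eq:fejer} gives
\[
  \norm{y^{k+1}-y}^2+\tfrac12\norm{y^{k+1}-y^k}^2
  \le\norm{y^k-y}^2+4\varepsilon_k/\mu_k.
\]
By summation, $\{y^k\}$ is bounded and $y^{k+1}-y^k\to0$. This implies
\eqref{eq:res}, and the proof of Theorem~\ref{thm:main} goes through with every
multiplier regarded as covered.

For a rigid safeguard, one multiplier in the safeguarding set is enough for dual
convergence \cite[Thm~5.3]{DHM}. We do not know whether \eqref{eq:S} can
likewise be weakened, for general $Y$, to the existence of one covered
multiplier.

\end{document}
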